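# A SHORT PROOF OF THE Q-LINEAR CONVERGENCE OF THE CAUCHY ALGORITHM IN THE $l_2$ NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karas, Mota and Ribeiro proved that the Cauchy algorithm with exact line search, applied to a strictly convex quadratic function, multiplies the Euclidean error at each step by at most $\sqrt{1-1/\kappa}$, where $\kappa$ is the condition number of the hessian. We give a proof in a few lines, which yields the better factor $1-1/\kappa$. It rests on one observation: no shorter step along the negative gradient ends closer to the minimizer than the Cauchy step does.

**Key words.** Cauchy method, exact line search, Euclidean norm, q-linear convergence.

## 1. Introduction

The Cauchy algorithm moves from each iterate to the lowest point of the objective along the negative gradient. We consider it for a quadratic function with positive definite hessian $Q$ and minimizer $x^*$. We write $\lambda_1$ and $\lambda_n$ for the smallest and largest eigenvalues of $Q$, and $\kappa=\lambda_n/\lambda_1$.

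In the norm induced by $Q$, the error is multiplied at each step by at most $(\kappa-1)/(\kappa+1)$, see Ref. 1. In the $l_2$ norm this bound can fail, as Karas, Mota and Ribeiro showed in Ref. 5. Their main result (Theorem 3.1 there) is that nevertheless

$$\|x^{k+1}-x^*\|_2\le\sqrt{1-\frac{\lambda_1}{\lambda_n}}\;\|x^k-x^*\|_2. \tag{1}$$

Their proof bounds the stepsize from above by means of $Q^{-1}$, a factorization of $Q$ and the Cauchy-Schwarz inequality. It then inserts this bound into the expansion of the squared error and estimates two Rayleigh quotients.

Other results on the Euclidean error are known. Hestenes and Stiefel (Ref. 4, Theorem 6:3) gave an identity for its decrease in the conjugate gradient method, whose first step is a Cauchy step. Inequality (1) can be deduced from it, as we explain in Section 4. Yuan (Ref. 6) obtained the sharp q-linear bound for strictly convex quadratics. For smooth strongly convex functions, de Klerk, Glineur and Taylor (Ref. 3, Theorem 5.1) obtained the factor $(\kappa-1)/(2\sqrt\kappa)$, which is less than one only for $\kappa<3+2\sqrt2$.

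Our starting point is a familiar device. To estimate objective values, one compares the exact line search with the constant stepsize $1/\lambda_n$, see Ref. 2, Section 9.3.1. For objective values the comparison holds by definition. We show that, in the quadratic case, it also holds for the Euclidean error. This reduces (1) to reading off the eigenvalues of $I-Q/\lambda_n$, and it removes the square root. What we offer is the proof; in view of Ref. 6, we claim no priority for the improved constant.

Section 2 shows by an example what has to be ruled out. The whole proof is in Section 3, which uses no result from the references. In Section 4 we compare it with the earlier arguments and examine how much room is left in the bound.

## 2. The norm dependence of the line search

An exact line search finds the point of a line that is nearest to $x^*$ in the norm induced by $Q$. This point may lie far beyond the nearest one in the $l_2$ norm.

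Take $f(x)=\frac12(x_1^2+9x_2^2)$, the point $x=(0\ \ 1)^T$ and the descent direction $d=(3\ \ {-1})^T$. Then

$$2f(x+td)=9t^2+9(1-t)^2\qquad\text{and}\qquad\|x+td\|_2^2=9t^2+(1-t)^2 .$$

The Euclidean distance to $x^*=0$ is least at $t=1/10$, but the line search goes on to $t=1/2$. It halves the objective, while the distance grows from $1$ to $\sqrt{10}/2$.

We shall see that the search never overshoots in this way when the direction is the negative gradient.

## 3. The q-linear bound in the $l_2$ norm

Let

$$f(x)=\tfrac12x^TQx+b^Tx+c, \tag{2}$$

where $Q\in\mathbb R^{n\times n}$ is symmetric, with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$, and let $x^*$ be the minimizer of $f$.

**Algorithm 3.1.** Cauchy

> Choose $x^0\in\mathbb R^n$.
> FOR $k=0,1,2,\dots$
> &emsp; Set $g^k=\nabla f(x^k)$, and stop if $g^k=0$
> &emsp; Let $\alpha_k$ minimize $f(x^k-\alpha g^k)$ over $\alpha\ge0$
> &emsp; Set $x^{k+1}=x^k-\alpha_kg^k$
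> END.

A translation changes neither gradients nor stepsizes, so in the proofs we put $x^*=0$, which gives $\nabla f(x)=Qx$. We fix a step of the algorithm and abbreviate

$$x=x^k,\qquad g=Qx,\qquad \alpha=\alpha_k,\qquad y=x^{k+1}=x-\alpha g.$$

The derivative of $f$ along the search line vanishes at $y$. Hence

$$g^TQy=0,\qquad\text{that is,}\qquad \alpha=\frac{g^Tg}{g^TQg}. \tag{3}$$

**Lemma 3.1.** *Let Algorithm 3.1 be applied to the function (2). At every step, and for every $\beta\le\alpha_k$,*

$$\|x^{k+1}-x^*\|_2\le\|x^k-\beta g^k-x^*\|_2 .$$

*Proof.* By (3),

$$g^Ty=x^TQy=(y+\alpha g)^TQy=y^TQy\ge0. \tag{4}$$

So adding a nonnegative multiple of $g$ to $y$ cannot shorten $y$, and $x-\beta g=y+(\alpha-\beta)g$ is such a sum. □

**Theorem 3.1.** *Let Algorithm 3.1 be applied to the function (2), with $Q$ symmetric positive definite. At every step,*

$$\|x^{k+1}-x^*\|_2\le\Big(1-\frac{\lambda_1}{\lambda_n}\Big)\|x^k-x^*\|_2 .$$

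*In particular, (1) holds.*

*Proof.* By (3), $\alpha\ge1/\lambda_n$. Lemma 3.1 with $\beta=1/\lambda_n$ gives

$$\|y\|_2\le\|(I-Q/\lambda_n)x\|_2\le\Big(1-\frac{\lambda_1}{\lambda_n}\Big)\|x\|_2,$$

because the symmetric matrix $I-Q/\lambda_n$ has its eigenvalues in $[0,\,1-\lambda_1/\lambda_n]$. Finally, a number in $[0,1]$ is at most its square root, so (1) follows. □

Geometrically, (4) says that the Euclidean distance to $x^*$ keeps decreasing all the way from $x^k$ to $x^{k+1}$. On that way we pass the point given by the stepsize $1/\lambda_n$, where the required reduction has already been achieved.

## 4. Discussion

The sign in (4) is the ingredient that we share with earlier work. Since $g^Ty=x^TQx-\alpha\,x^TQ^2x$, it is equivalent to Lemma 3.2 of Ref. 5. Here it comes directly from the line search condition, with no inverse matrix, factorization or Cauchy-Schwarz inequality.

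The equality in (4) is also implicit in Ref. 4. For one step, the identity of Hestenes and Stiefel reads

$$\|x\|_2^2-\|y\|_2^2=\alpha\,g^T(x+y)=\alpha\,(x^TQx+y^TQy).$$

Estimating $\alpha$ and the two quadratic forms on the right gives the factor $\sqrt{(\kappa-1)/(\kappa+1)}$, and hence another short route to (1). That route and the one in Ref. 5 both compute the decrease of the squared error and then estimate it. Lemma 3.1 makes this computation unnecessary: only a sign is used, and the nonlinear Cauchy step is replaced by a fixed linear map. For $\kappa>1$ the resulting factor $1-1/\kappa$ is smaller than both of theirs. We know Ref. 6 only through its abstract, and so do not compare our argument with its proof of the sharp bound.

The lemma also tells us when the bound $(\kappa-1)/(\kappa+1)$ can fail in the $l_2$ norm. For $0\le\beta\le2/(\lambda_1+\lambda_n)$ we have $\|I-\beta Q\|_2=1-\beta\lambda_1$. Choosing $\beta=\min\{\alpha_k,\,2/(\lambda_1+\lambda_n)\}$, we obtain

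$$\frac{\|x^{k+1}-x^*\|_2}{\|x^k-x^*\|_2}\le\max\Big\{1-\alpha_k\lambda_1,\ \frac{\kappa-1}{\kappa+1}\Big\}. \tag{5}$$

Thus a failure requires $\alpha_k<2/(\lambda_1+\lambda_n)$. In the example of Ref. 5, where $Q=\mathrm{diag}(1,50)$, $x^*=0$ and $x^0=(20\ \ 1)^T$, the first ratio is about $0.9757$. The bounds given by (5), Theorem 3.1 and (1) are about $0.9769$, $0.98$ and $0.9899$, respectively.

Ref. 5 ends by asking whether the factor in (1) can be reached. By Theorem 3.1, it cannot when $\kappa>1$. We do not claim that $1-1/\kappa$ is the sharp bound, which is the subject of Ref. 6, but for large $\kappa$ little is lost. Take $Q=\mathrm{diag}(1,\kappa)$, $x^*=0$ and $x^0=(s\ \ 1)^T$, with $s=\kappa^{3/4}$. Then $\alpha_0=(s^2+\kappa^2)/(s^2+\kappa^3)$, and the first coordinate of $x^1$ alone gives

$$\frac{\|x^1\|_2}{\|x^0\|_2}\ge\frac{s\,(1-\alpha_0)}{\sqrt{s^2+1}}=\Big(1-\frac1\kappa\Big)\big(1+\kappa^{-3/2}\big)^{-3/2}\ge1-\frac1\kappa-\frac{3}{2\kappa^{3/2}}.$$

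Therefore the worst one-step ratio is $1-1/\kappa+O(\kappa^{-3/2})$ as $\kappa\to\infty$, and no bound $1-C/\kappa$ with a constant $C>1$ is valid for all large $\kappa$.
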